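# A Short Proof of Convergence for Nash Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Wellman (2003) showed that Nash Q-learning converges in a general-sum stochastic game if the learner always updates with global optimal points of its stage games, or always with saddle points. We give a short, self-contained proof. It compares the learned Q-values with their own values at other times, instead of with an equilibrium supplied in advance. Their largest asymptotic oscillation $D$ satisfies $D\le\beta D$, where $\beta<1$ is the discount factor, so they converge. The equilibrium is then read off from the limit. No fixed-point theorem, equilibrium existence theorem, or stochastic approximation theorem is used. The same proof covers countably many states.

**Keywords:** Reinforcement Learning, Nash Q-learning, Stochastic Games, Convergence

## 1. Introduction

Q-learning lets an agent find optimal behavior without a model of its environment (Watkins and Dayan, 1992). Nash Q-learning carries the method over to several agents by valuing the next state at a Nash equilibrium of the one-period game formed by the current Q-values. Its principal guarantee is Theorem 17 of Hu and Wellman (2003): if the equilibria used are all global optimal points, or all saddle points, then the Q-values converge to those of an equilibrium of the stochastic game.

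The proofs we know begin by producing a target $Q_*$. They exhibit it as the fixed point of a contraction, and then invoke a general theorem saying that noisy, asynchronous iterations of a contraction approach its fixed point. Most of the work lies inside that general theorem.

We proceed without a target. The *oscillation* of a bounded sequence is its upper limit minus its lower limit. Each Q-value is a running average of a reward plus $\beta$ times equilibrium payoffs, so it oscillates at most $\beta$ times as much as those payoffs. Equilibrium payoffs of a single type oscillate no more than the Q-values from which they are computed. Hence nothing oscillates. Each of the two premises takes a few lines to prove.

Beyond elementary analysis and probability, we use only the convergence of martingales bounded in $L^2$. Appendix A shows that even this can be avoided.

Sections 2 and 3 fix notation and describe the algorithm. Section 4 contains the whole proof, followed by a discussion of its hypotheses. Section 5 compares it with earlier arguments and credits the ingredients taken from them.

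## 2. Background Concepts

### 2.1 Stochastic Games

**Definition 1** *An $n$-player discounted stochastic game consists of a finite or countable state space $S$, a finite set of joint actions $A=A^1\times\cdots\times A^n$, bounded rewards $r^k:S\times A\to\mathbb R$ for $k=1,\dots,n$, transition probabilities $p(s'|s,a)$, and a discount factor $\beta\in[0,1)$.*

Hu and Wellman's analysis concerns finite $S$, where boundedness is automatic. We write $\|\cdot\|$ for the supremum norm over all arguments, including the agent index. For bounded $V:S\to\mathbb R$, put

$$pV(s,a)=\sum_{s'}p(s'|s,a)V(s').$$

### 2.2 Equilibrium Strategies

A *strategy* for agent $k$ assigns a distribution on $A^k$ to each history of play. It is *stationary* if the distribution depends only on the current state. Agents randomize independently. Under a profile $\pi=(\pi^1,\dots,\pi^n)$, agent $k$ earns

$$v^k(s,\pi)=\sum_{t\ge0}\beta^t\,E_\pi\big[r^k(s_t,a_t)\mid s_0=s\big].$$

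The superscript $-k$ refers to all agents but $k$.

**Definition 2** *A profile $\pi$ is a Nash equilibrium if $v^k(s,\mu^k,\pi^{-k})\le v^k(s,\pi)$ for every state $s$, agent $k$, and strategy $\mu^k$, stationary or not.*

### 2.3 Martingale Series

Let $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ be $\sigma$-fields. We use the following textbook fact.

**Theorem 3** (Williams, 1991, Section 12.1) *If $d_t$ is $\mathcal F_{t+1}$-measurable, $E[d_t|\mathcal F_t]=0$, and $\sum_tE[d_t^2]<\infty$, then $\sum_td_t$ converges with probability 1.*

## 3. Multiagent Q-Learning

### 3.1 Nash Q-Values

**Definition 4** *The Nash Q-function of a stationary Nash equilibrium $\pi$ is $Q=(Q^1,\dots,Q^n)$, where*

$$Q^k(s,a)=r^k(s,a)+\beta\sum_{s'}p(s'|s,a)\,v^k(s',\pi).$$

Different equilibria may have different Nash Q-functions. Our theorem specifies which one is learned.

### 3.2 The Nash Q-Learning Algorithm

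**Definition 5** *A stage game is a tuple $M=(M^1,\dots,M^n)$ of real functions on $A$. For a profile $\sigma$ of mixed actions, $\sigma M^k$ denotes the expectation of $M^k$ under $\sigma$. The profile is a Nash equilibrium of $M$ if $\tau^k\sigma^{-k}M^k\le\sigma M^k$ for every $k$ and every mixed action $\tau^k$.*

The learner starts from any bounded table $Q_0$. At time $t$ its table defines a stage game $Q_t(s)$ at each state $s$. Let $\pi_t(s)$ be the equilibrium of this game that the learner would use if the next state were $s$, and let

$$V_t^k(s)=\pi_t(s)Q_t^k(s)$$

be its payoff to agent $k$. The agents take a joint action $a_t$ in state $s_t$, the game moves to $s_{t+1}$, and the learner sets

$$Q_{t+1}^k(s,a)=\big(1-\alpha_t(s,a)\big)Q_t^k(s,a)+\alpha_t(s,a)\big[r^k(s,a)+\beta V_t^k(s_{t+1})\big].\tag{1}$$

Actions, learning rates, and equilibrium selections may be randomized and may depend on the past in any way. As usual, they do not anticipate the transition. Formally, $\mathcal F_t$ contains everything determined before $s_{t+1}$ is drawn, including $s_t,a_t,\alpha_t,Q_t,\pi_t$, and

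$$\Pr(s_{t+1}=s'\mid\mathcal F_t)=p(s'|s_t,a_t).\tag{2}$$

## 4. Convergence

### 4.1 Convergence Proof

We number the assumptions as Hu and Wellman do. Each is understood to hold with probability 1.

**Assumption 1** *Each pair $(s,a)$ occurs infinitely often.*

**Assumption 2** *For each $(s,a)$, the rates $\alpha_t(s,a)$ lie in $[0,1]$, vanish unless $(s,a)=(s_t,a_t)$, and satisfy $\sum_t\alpha_t(s,a)=\infty$ and $\sum_t\alpha_t(s,a)^2<\infty$.*

Assumption 2 implies Assumption 1. The original version also asks that $\alpha_t<1$ and that the conditions on the two series hold uniformly. We need neither requirement.

The first lemma says that a running average stays asymptotically within the range of what it averages, even in the presence of noise.

**Lemma 6** *Let $\alpha_t\in[0,1]$ be $\mathcal F_t$-measurable, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$ with probability 1. Let $\xi_t$ be $\mathcal F_{t+1}$-measurable, with $E[\xi_t|\mathcal F_t]=0$ and $|\xi_t|\le K$ for a constant $K$. If bounded random sequences $x_t,y_t$ satisfy*

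$$x_{t+1}=(1-\alpha_t)x_t+\alpha_t(y_t+\xi_t),$$

*then with probability 1,*

$$\liminf y_t\le\liminf x_t\le\limsup x_t\le\limsup y_t.\tag{3}$$

**Proof.** For a positive integer $m$, let $I_t$ be the indicator of the event $\alpha_0^2+\dots+\alpha_t^2\le m$. Theorem 3 applies to $d_t=I_t\alpha_t\xi_t$, since $\sum_td_t^2\le mK^2$. On almost every run, some $m$ makes all the $I_t$ equal to 1. Thus $\sum_t\alpha_t\xi_t$ converges, and its tails $R_t=\sum_{u\ge t}\alpha_u\xi_u$ tend to 0.

Adding the tail cancels the noise: $z_t=x_t+R_t$ satisfies

$$z_{t+1}=(1-\alpha_t)z_t+\alpha_t(y_t+R_t).\tag{4}$$

Given $c>\limsup y_t$, choose $T$ such that $y_t+R_t\le c$ for $t\ge T$. Then $z_{t+1}-c\le(1-\alpha_t)(z_t-c)$ for $t\ge T$, so

$$z_t-c\le(z_T-c)\prod_{u=T}^{t-1}(1-\alpha_u).$$

The product tends to 0 because $\sum_u\alpha_u=\infty$. Hence $\limsup x_t=\limsup z_t\le c$, which gives the last inequality in (3). Changing signs gives the first. □

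We turn to the two *types* of stage-game equilibrium.

**Definition 7** *A profile $\sigma$ is a global optimal point of $M$ if*

$$\tau M^k\le\sigma M^k\quad\text{for all }k\text{ and all profiles }\tau.$$

*It is a saddle point of $M$ if*

$$\tau^k\sigma^{-k}M^k\le\sigma M^k\le\sigma^k\tau^{-k}M^k\quad\text{for all }k\text{ and all profiles }\tau.$$

*A Nash Q-function $Q$ has one of these types if it comes from an equilibrium $\pi$ such that $\pi(s)$ has that type in $Q(s)$ for every $s$.*

Points of either type are Nash equilibria of $M$.

**Assumption 3** *Either (A) $\pi_t(s)$ is a global optimal point of $Q_t(s)$ for all $t$ and $s$, or (B) $\pi_t(s)$ is a saddle point of $Q_t(s)$ for all $t$ and $s$.*

**Lemma 8** *If $\sigma$ and $\tau$ are points of the same type in stage games $M$ and $N$ respectively, then for every $k$,*

$$|\sigma M^k-\tau N^k|\le\max_a|M^k(a)-N^k(a)|.$$

**Proof.** Take $\rho=\sigma$ for global optimal points, and $\rho=\sigma^k\tau^{-k}$ for saddle points. In both cases $\sigma M^k\le\rho M^k$ and $\rho N^k\le\tau N^k$. Therefore $\sigma M^k-\tau N^k\le\rho(M^k-N^k)\le\max_a|M^k(a)-N^k(a)|$. Now exchange the two games. □

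These two lemmas give the theorem.

**Theorem 9** *Under Assumptions 1–3, the game has exactly one Nash Q-function $Q_*$ of the type specified in Assumption 3. With probability 1, $Q_t^k(s,a)\to Q_*^k(s,a)$ for all $k$, $s$, and $a$.*

**Proof.** *Step 1: The Q-values converge.* Choose $C$ with $\|Q_0\|\le C$ and $\|r\|\le(1-\beta)C$. Induction on (1) gives $\|V_t\|\le\|Q_t\|\le C$ for all $t$.

Fix $k,s,a$. Since $\alpha_t(s,a)=0$ unless $(s,a)=(s_t,a_t)$, the update (1) has the form in Lemma 6, with

$$x_t=Q_t^k(s,a),\qquad y_t=r^k(s,a)+\beta\,pV_t^k(s,a),\qquad \xi_t=\beta\big[V_t^k(s_{t+1})-pV_t^k(s_t,a_t)\big].$$

Here $|\xi_t|\le2C$, and $E[\xi_t|\mathcal F_t]=0$ by (2). There are countably many triples $(k,s,a)$, so almost every run satisfies (3) for all of them, as well as Assumption 3. Fix such a run.

Define

$$\operatorname{osc}x_t=\limsup x_t-\liminf x_t=\limsup_{t,u\to\infty}|x_t-x_u|,\qquad D=\sup_{k,s,a}\operatorname{osc}Q_t^k(s,a).$$

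Apply Lemma 8 to the games $Q_t(s)$ and $Q_u(s)$, and let $t,u\to\infty$. Because $A$ is finite, we get $\operatorname{osc}V_t^k(s)\le D$ for all $k$ and $s$. Then (3) yields

$$\operatorname{osc}Q_t^k(s,a)\;\le\;\beta\operatorname{osc}pV_t^k(s,a)\;\le\;\beta\sum_{s'}p(s'|s,a)\operatorname{osc}V_t^k(s')\;\le\;\beta D.\tag{5}$$

(For infinite $S$, the middle inequality follows from Fatou's lemma and $\|V_t\|\le C$.) Thus $D\le\beta D$. Since $D\le 2C$, we conclude that $D=0$.

So $Q_t$ and $V_t$ converge entrywise to bounded limits $Q$ and $V$, and (3) becomes

$$Q^k(s,a)=r^k(s,a)+\beta\,pV^k(s,a).\tag{6}$$

*Step 2: The limit is a Nash Q-function.* For each $s$, let $\pi(s)$ be a limit point of $\pi_t(s)$ in the compact set of mixed profiles. The inequalities of Definition 7 pass to the limit. Hence $\pi(s)$ is an equilibrium of $Q(s)$ of the specified type, and $V^k(s)=\pi(s)Q^k(s)$.

Consider a new play $(\tilde s_t,\tilde a_t)$ of the game, started at $s$, in which agent $k$ uses any strategy $\mu^k$ and the others follow $\pi$. Given the history up to $\tilde s_t$, agent $k$ uses some mixed action $\tau^k$. By (6), the conditional expectation of $r^k(\tilde s_t,\tilde a_t)+\beta V^k(\tilde s_{t+1})$ is $\tau^k\pi^{-k}(\tilde s_t)Q^k(\tilde s_t)$, which is at most $V^k(\tilde s_t)$. Thus

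$$E\,r^k(\tilde s_t,\tilde a_t)\le E\,V^k(\tilde s_t)-\beta\,E\,V^k(\tilde s_{t+1}),$$

with equality if $\mu^k=\pi^k$. Multiplying by $\beta^t$ and summing gives $v^k(s,\mu^k,\pi^{-k})\le V^k(s)=v^k(s,\pi)$. So $\pi$ is a Nash equilibrium, and by (6) its Nash Q-function is $Q$.

*Step 3: The limit is unique.* Let $\hat Q$ be any Nash Q-function of the specified type, coming from $\hat\pi$, and put $\hat V^k(s)=v^k(s,\hat\pi)$. Conditioning on the first period shows that $\hat V^k(s)=\hat\pi(s)\hat Q^k(s)$. By (6), Definition 4, and Lemma 8,

$$\|Q-\hat Q\|\le\beta\|V-\hat V\|\le\beta\|Q-\hat Q\|.$$

Hence $\hat Q=Q$. There is therefore just one such function $Q_*$, and it is the limit on almost every run. □

### 4.2 On the Conditions for Convergence

Hu and Wellman apply their contraction estimate to the pair $Q_t,Q_*$. This requires $Q_*$ to have the type used in learning, so their limit is the $Q_*$ of Theorem 9. Assumption 3, however, mentions only the games $Q_t(s)$. Our proof uses it exactly as stated, and Step 2 shows that a $Q_*$ of the required type exists.

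The proof in fact uses less than Assumption 3.

**Corollary 10** *Suppose Assumption 2 holds. Call a run settled if, for each state $s$, the equilibria $\pi_t(s)$ have a common type from some time on. The type and the time may depend on the state and on the run. On almost every settled run, $Q_t$ converges entrywise to a Nash Q-function.*

**Proof.** We obtained (3) without Assumption 3. The rest of Steps 1 and 2 concerns a single run, and uses the type only at one state at a time and for large times. □

Thus global optimal points may be used at some states and saddle points at others. The argument does not permit endless switching at the same state, because Lemma 8 fails for points of different types (Bowling, 2000; Hu and Wellman, 2003, Figure 2).

For finite $S$, entrywise convergence is the same as convergence in norm. For infinite $S$, convergence in norm generally fails, since at any time all but finitely many entries still have their initial values. Step 1 is unaffected because it takes the limit in time before the supremum over entries.

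Bounded random rewards $r_t^k$ with $E[r_t^k|\mathcal F_t]=r^k(s_t,a_t)$ are also covered. One chooses $C$ to accommodate their bound and adds $r_t^k-r^k(s_t,a_t)$ to $\xi_t$. For $n=1$, condition (A) holds automatically, so the proof includes the convergence of ordinary Q-learning.

## 5. Related Work

Hu and Wellman (2003) combine their contraction estimate with three outside results: the existence of stationary equilibria (Fink, 1964), their characterization by stage games (Filar and Vrieze, 1997, Theorem 4.6.5), and a convergence theorem for random pseudo-contractions (Szepesvári and Littman, 1999). Bowling (2000) had exposed the need for a consistent type in an earlier version of the theorem.

The simplest earlier route we know is that of Littman (2001). He observed that an agent's payoff is its maximum payoff at a global optimal point and its maximin payoff at a saddle point. Both quantities are defined for every stage game. The update therefore extends to a contraction on all Q-functions, which has a fixed point by Banach's theorem. One must still prove that the noisy asynchronous iteration reaches this point, and that the point is a Nash Q-function.

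There are several ways to carry out the convergence step.

- Watkins and Dayan (1992), and the elementary treatment of Regehr and Ayoub (2021), construct a second decision process that replays past actions.
- Jaakkola et al. (1994) and Szepesvári and Littman (1999) use auxiliary processes and a rescaling lemma.
- Tsitsiklis (1994) bounds the error by auxiliary recursions and argues by induction over shrinking boxes. Sayin et al. (2022, Theorem 5.1 of the extended version) adapt this argument for learning in games.
- Belomestny et al. (2026) treat the single-agent case by using martingale convergence to show that an auxiliary noise recursion vanishes.
- Zhang (2025) gives a machine-checked Lyapunov proof for a single agent with a fixed behavior policy.

All of these measure the distance to a fixed point obtained beforehand. Our proof removes both the extension of the update to all Q-functions and the construction of the fixed point. It replaces the asynchronous convergence theorem by the scalar Lemma 6 and the single line (5), with no replay process, rescaling, Lyapunov function, or induction over boxes. Some of the general theorems also handle unbounded noise or delayed information, which Hu and Wellman's theorem does not involve and we do not treat.

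Several of our ingredients are known. Lemma 8 condenses the computation inside Hu and Wellman's Lemma 16, whose zero-sum case goes back to Shapley (1953). Lemma 6 is a form of the standard averaging lemma of stochastic approximation, and absorbing the noise tail into the iterate is the perturbed-state device (see Kushner and Yin, 2003). The inductive bound on the iterates appears in Gosavi (2006). The telescoping in Step 2 and the estimate in Step 3 are routine in dynamic programming.

Our contribution is to apply the contraction to the oscillation of the run itself. This is in the spirit of the Cauchy-sequence proof of Banach's theorem, but we have not seen it used for Q-learning.

## 6. Conclusions

The convergence of Nash Q-learning rests on two facts: averaging does not increase oscillation, and neither does taking equilibrium payoffs of a fixed type. Discounting then forces the oscillation to vanish.

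The restriction on stage games remains severe, even in the form of Corollary 10. The proof does show where it matters. Apart from singling out the limit, it serves only to ensure $\operatorname{osc}V_t^k(s)\le D$. Any rule for selecting stage-game equilibria that has this property also converges to a Nash Q-function.

## Appendix A. Lemma 6 Without Martingale Convergence

This appendix is not needed above. It shows that Theorem 3 can be replaced by a direct computation.

By scaling, assume $K=1$. Let $w_0=0$ and $w_{t+1}=(1-\alpha_t)w_t+\alpha_t\xi_t$. Then $|w_t|\le1$ and

$$E[w_{t+1}^2|\mathcal F_t]\le w_t^2-\alpha_tw_t^2+\alpha_t^2.$$

Multiply by the indicator $I_t$ from Lemma 6, take expectations, and sum, using $I_{t+1}\le I_t$. This gives $E\sum_tI_t\alpha_tw_t^2\le m$. Since $m$ is arbitrary, $\sum_t\alpha_tw_t^2<\infty$ with probability 1.

As $|w_{t+1}-w_t|\le2\alpha_t$, Taylor's formula gives

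$$|w_{t+1}^3-w_t^3|\le6\alpha_tw_t^2+12\alpha_t^2.$$

The right side is summable, so $w_t^3$ converges, and hence so does $w_t$. The limit is 0, because $\sum_t\alpha_t=\infty$ while $\sum_t\alpha_tw_t^2<\infty$. (Tao, 1997, uses the cube in the same way in continuous time.) Now $z_t=x_t-w_t$ satisfies (4) with $R_t=0$, and the rest of the proof of Lemma 6 applies unchanged.
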